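\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sss}{\mathbb{S}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Assumption}

\begin{document}

\title{Convergence of the value function in\\ degenerate discrete mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
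We consider discrete time, finite state mean field games whose cost is the sum of a strongly monotone Lipschitz coupling and a lower semicontinuous convex transition cost, finite on at least one primitive matrix. We assume neither strict convexity, nor ergodicity of the optimal transitions, nor a potential structure. There may therefore be a continuum of stationary value functions.

Our main result extends to these games the Schweitzer--Federgruen theorem on undiscounted value iteration. Suppose that the transition costs are definable in an o-minimal structure, as are finite action, entropy penalized and analytic costs, and that the coupling has directional derivatives at the stationary distribution. Then the value function, minus the horizon $N$ times the critical value, converges as $N\to\infty$ in each residue class modulo the cyclicity of the critical graph. At times proportional to $N$ it follows a limit curve, which need not be constant, in the set of stationary or periodic value functions.

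The proof rests on two estimates that need neither definability nor differentiability. The distances to the stationary distribution are summable uniformly in $N$, and the distance at time $n$ is at most $C/(1+\min(n,N-n))$. The order $1/N$ in the middle of the game is optimal. Finally, a four state example with an affine coupling shows that definability cannot be dropped from the main result, although it is not needed in the absence of coupling.
\end{abstract}

\section{Introduction}

This paper concerns the long time behavior of the discrete time, finite state mean field games that Gomes, Mohr and Souza \cite{GMS} introduced as a counterpart of the models of Lasry and Lions \cite{LL}. The main theorem of \cite{GMS} is the convergence to a stationary solution as the horizon grows. It relies on two hypotheses: monotonicity with respect to the distribution of agents, and strict concavity of the dynamic programming operator. The second one fails for every game with finitely many actions. Here we study what happens without it.

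The model is as follows. There are $d$ states, and $\Sss\subset\Rr^d$ is the simplex of probability vectors. An agent in state $i$ chooses the law $p\in\Sss$ of its next state. If the population has distribution $\pi$, the agent pays $W_i(\pi)+L_i(p)$. We call $W$ the coupling and $L_i$ the transition costs. This is the separated cost of \cite[\S2]{GMS}, with $L_i(p)=\sum_j\tilde c_{ij}(p)p_j$, except that we allow the value $+\infty$ to encode constraints. For $V\in\Rr^d$ let
\begin{equation}\label{Tdef}
T(V)_i=\min_{p\in\Sss}\,\{L_i(p)+p\cdot V\},
\end{equation}
and let $\Pp(V)$ be the set of stochastic matrices whose $i$-th row attains this minimum, for every $i$.

\begin{definition}
A solution with horizon $N$ is a sequence $(\pi^n,V^n)\in\Sss\times\Rr^d$, $0\le n\le N$, such that, for $0\le n<N$,
\begin{equation}\label{mfg}
V^n=W(\pi^n)+T(V^{n+1}),\qquad \pi^{n+1}=\pi^nP^n\quad\text{for some }P^n\in\Pp(V^{n+1}).
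\end{equation}
In the initial-terminal value problem, $\pi^0$ and $V^N$ are prescribed.
\end{definition}

\begin{definition}
A pair $(\bar\pi,\bar V)\in\Sss\times\Rr^d$ is a stationary solution, with critical value $\bar\lambda\in\Rr$, if
\[
\bar V+\bar\lambda=W(\bar\pi)+T(\bar V),\qquad \bar\pi=\bar\pi\bar P\quad\text{for some }\bar P\in\Pp(\bar V).
\]
\end{definition}

When $W$ is constant, the first equation in \eqref{mfg} is undiscounted value iteration, and its behavior is well understood. There is an integer $c$, the cyclicity of the critical graph, such that $V^0-N\bar\lambda$ converges when $N\to\infty$ in a residue class modulo $c$. This is due to Schweitzer and Federgruen \cite{SF} for finitely many actions and to Akian and Gaubert \cite{AG} for arbitrary costs. Its analog for Hamilton--Jacobi equations is Fathi's theorem \cite{F}. None of these results needs uniqueness of the stationary value function.

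For mean field games, the convergence theorems that we know of require a nondegeneracy which rules out this lack of uniqueness. In \cite{GMS} it is strict concavity. In \cite{CLLP,CP,CiP} it is a nondegenerate diffusion together with a convexity condition on the Hamiltonian, and in \cite{CM} it is a strong form of displacement monotonicity. See also \cite{CZ} for finite state games with ergodic optimal dynamics. For first order games, which are degenerate, Cardaliaguet \cite{C} proved that the value function differs from its linear growth by at most a constant times the square root of the horizon. The selection among several stationary value functions is studied, for the vanishing discount limit, in \cite{Te}.

We prove a mean field version of the theorems of \cite{SF,AG}. We assume that $W$ is Lipschitz and strongly monotone, that the $L_i$ are convex and lower semicontinuous, and that some primitive matrix has finite cost. Then $\bar\pi$ and $\bar\lambda$ are unique, but $\bar V$ need not be unique, even up to constants. Our results are the following.
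\begin{itemize}
\item Under these assumptions alone (theorem \ref{teoA}),
\[
\sum_{n=0}^N|\pi^n-\bar\pi|\le C,\qquad |\pi^n-\bar\pi|\le\frac{C}{1+\min(n,N-n)},\qquad |V^n-(N-n)\bar\lambda|\le C,
\]
with $C$ independent of $N$ for bounded terminal data.
\item Suppose in addition that the $L_i$ are definable in an o-minimal structure and that $W$ has directional derivatives at $\bar\pi$. Then, for fixed data, $V^0-N\bar\lambda$ converges as $N\to\infty$ in each residue class modulo $c$. So do $V^n-(N-n)\bar\lambda$ and $N(\pi^n-\bar\pi)$, if $n/N\to t\in(0,1)$ and the residue of $n$ is also fixed. This is theorem \ref{teoB}, the main result. The convergence holds in $\Rr^d$, and not only modulo constants.
\item Without definability, convergence can fail along every arithmetic progression, even modulo constants and with an affine coupling (theorem \ref{teoC}). By \cite{AG} this never happens without coupling.
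\end{itemize}
The limit of $V^n-(N-n)\bar\lambda$ can depend on $t$. A deviation of the population of size $1/N$, kept up for a time of order $N$, moves the value function by an amount of order one along the set of stationary value functions. There are thus two difficulties. The first is that the monotonicity argument controls only the squares $|\pi^n-\bar\pi|^2$. Even after iteration it gives only $\sum_n|\pi^n-\bar\pi|=O(\log N)$. We remove the logarithm by showing that $\pi^n-\bar\pi$ separates $V^n$ from the value functions at times much further from the ends of the game, and then using an inequality for convex hulls. The second difficulty is that the slow motion has to be compared between different horizons. This is where definability is used.

The paper is organized as follows. The assumptions are collected in \S\ref{mh}. In \S\ref{stat} we discuss existence, uniqueness and the critical graph. In \S\ref{apb} we bound the energy, proposition \ref{energy}, and the variation of the value function, proposition \ref{variation}. The inequality for convex hulls is proved in \S\ref{hull}. Theorem \ref{teoA} is established in \S\ref{cvte} and theorem \ref{teoB} in \S\ref{cvf}. The examples, including theorem \ref{teoC}, are in \S\ref{ex}.

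\section{Main Assumptions}\label{mh}

The first two assumptions are in force throughout, except where an example says otherwise.

\begin{hypothesis}\label{hp1}
Each $L_i:\Sss\to\Rr\cup\{+\infty\}$ is convex and lower semicontinuous. There is a stochastic matrix $Q$ which is primitive (some power of $Q$ has positive entries) and satisfies $L_i(Q_{i\cdot})<\infty$ for all $i$.
\end{hypothesis}

The condition on $Q$ is automatic if the costs are finite, as in \cite{GMS}. It concerns the available transitions only. The optimal ones may have several recurrent classes, and these may be periodic.

\begin{hypothesis}\label{hp2}
The map $W:\Sss\to\Rr^d$ is Lipschitz, and there is $\gamma>0$ such that
\[
(\pi-\tilde\pi)\cdot(W(\pi)-W(\tilde\pi))\ge\gamma|\pi-\tilde\pi|^2\qquad\text{for all }\pi,\tilde\pi\in\Sss.
\]
\end{hypothesis}

We do not require $W$ to be a gradient. The next two assumptions are needed only in \S\ref{cvf}.

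\begin{hypothesis}\label{hp3}
The epigraphs of $L_1,\dots,L_d$ are definable in one o-minimal expansion of the real field.
\end{hypothesis}

We use two facts about this notion \cite{vdD}. A set described by a first order formula involving definable sets and real parameters is definable. A bounded definable function on $(0,1)$ has a limit at $0$. Since the structure $\Rr_{\rm an,exp}$ is o-minimal \cite{DM}, assumption \ref{hp3} holds for semialgebraic costs, for costs analytic near $\Sss$, for the entropy $\sum_jp_j\ln p_j$, and for sums of these. In particular it holds when there are finitely many actions $a$, with costs $k(i,a)$ and transition laws $q(i,a)\in\Sss$. In that case
\[
L_i(p)=\min\Big\{\sum_a\alpha_ak(i,a):\ \alpha_a\ge0,\ \sum_a\alpha_aq(i,a)=p\Big\}
\]
is polyhedral. O-minimality was used in \cite{BGV} to exclude oscillations in zero-sum stochastic games.

\begin{hypothesis}\label{hp4}
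At the stationary distribution $\bar\pi$, the limit
\[
W'(X)=\lim_{h\downarrow0}\frac{W(\bar\pi+hX)-W(\bar\pi)}h
\]
exists for every $X$ in the cone generated by $\Sss-\bar\pi$.
\end{hypothesis}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm, and we set $\tp V=\max_iV_i$ and $\osc V=\max_iV_i-\min_iV_i$. Inequalities between vectors are componentwise, and scalars are identified with constant vectors. Outside \S\ref{hull}, the letter $C$ denotes constants that depend only on $L$, $W$ and a bound for $|V^N|$. They never depend on $N$.

\section{Stationary Solutions}\label{stat}

This section contains the preliminary material. The monotonicity and fixed point arguments follow \cite{LL,GMS}, with changes because optimal matrices are not unique here. The critical graph comes from \cite{AG}.

\subsection{Properties of $T$}

By \eqref{Tdef}, $T$ is concave, preserves order and commutes with the addition of constants. Hence it is nonexpansive for $\|\cdot\|$. The sets $\Pp(V)$ are nonempty and convex, and $V\mapsto\Pp(V)$ has closed graph. Moreover
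\begin{equation}\label{super}
T(U)\le T(V)+P(U-V)\qquad\text{for all }U\in\Rr^d,\ P\in\Pp(V).
\end{equation}
A \emph{trajectory with forcing} $(g^n)$ is a sequence that satisfies \eqref{mfg} with $W(\pi^n)$ replaced by $g^n\in\Rr^d$.

\begin{lem}\label{dual}
Let $(\pi^n,V^n)$ be a trajectory with forcing $(g^n)$. If $U^n=\tilde g^n+T(U^{n+1})$, then
\begin{equation}\label{one}
\pi^n\cdot(V^n-U^n)-\pi^{n+1}\cdot(V^{n+1}-U^{n+1})\ge\pi^n\cdot(g^n-\tilde g^n).
\end{equation}
If $(\tilde\pi^n,\tilde V^n)$ is a trajectory with forcing $(\tilde g^n)$ and $\psi^n=(\pi^n-\tilde\pi^n)\cdot(V^n-\tilde V^n)$, then
\begin{equation}\label{two}
\psi^n-\psi^{n+1}\ge(\pi^n-\tilde\pi^n)\cdot(g^n-\tilde g^n).
\end{equation}
For two solutions, the right hand side of \eqref{two} is at least $\gamma|\pi^n-\tilde\pi^n|^2$.
\end{lem}
\begin{proof}
By \eqref{super}, $V^n-U^n\ge g^n-\tilde g^n+P^n(V^{n+1}-U^{n+1})$. Multiplying by $\pi^n$ gives \eqref{one}. To get \eqref{two}, apply \eqref{one} with the two trajectories in both orders and add.
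\end{proof}

\begin{lem}\label{oscil}
Let $0<\beta\le1$ and $U^n=g^n+T(\beta U^{n+1})$, with $\|g^n\|\le B$. There are $m\ge1$ and $\delta\in(0,1]$ depending only on $Q$, and $A$ depending only on $B$, $L$ and $Q$, such that
\[
\osc U^n\le A+\osc U^{n+1},\qquad \osc U^n\le mA+(1-\delta)\osc U^{n+m}.
\]
In particular, every solution satisfies $\osc V^n\le C$.
\end{lem}
\begin{proof}
For a suitable $A$ we have $-A/2+\beta\min_iU_i^{n+1}\le U^n\le A/2+\beta QU^{n+1}$. This gives the first inequality. For the second, choose $m$ and $\delta$ so that all entries of $Q^m$ are at least $\delta$. Iterate $m$ times and use $Q^mU\le\min_iU_i+(1-\delta)\osc U$.
\end{proof}

\subsection{Existence and uniqueness}

\begin{pro}\label{exist}
The initial-terminal value problem has a solution, and $V^0,\dots,V^N$ and $\pi^0,\dots,\pi^{N-1}$ are unique. There is a stationary solution, and $\bar\pi$ and $\bar\lambda$ are unique.
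\end{pro}
\begin{proof}
Stochastic matrices $P^0,\dots,P^{N-1}$ determine $(\pi^n)$ by the forward equation, and then $(V^n)$ by the backward one. Kakutani's theorem, applied to the map $(P^n)\mapsto\prod_n\Pp(V^{n+1})$, gives a solution. Two solutions with the same data have $\psi^0=\psi^N=0$. By \eqref{two} their distributions agree for $n<N$, and so their value functions agree.

For $\beta<1$ let $V_\beta(\pi)$ be the fixed point of the contraction $V\mapsto W(\pi)+T(\beta V)$. It is continuous in $\pi$. Kakutani's theorem gives $\pi_\beta$ with $\pi_\beta=\pi_\beta P_\beta$ for some $P_\beta\in\Pp(\beta V_\beta(\pi_\beta))$. By lemma \ref{oscil} we can write $V_\beta(\pi_\beta)=U_\beta+a_\beta$, with $a_\beta\in\Rr$ and $U_\beta$ bounded. Then $U_\beta+(1-\beta)a_\beta=W(\pi_\beta)+T(\beta U_\beta)$, so $(1-\beta)a_\beta$ is bounded. A limit point as $\beta\to1$ is a stationary solution.

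A stationary solution gives the solution $(\bar\pi,\bar V-n\bar\lambda)$ of \eqref{mfg}. For two of these $\psi^n$ is constant, so $\bar\pi$ is unique. Then $\bar\lambda$ is unique because $W(\bar\pi)+T$ is nonexpansive.
\end{proof}

\subsection{The critical graph}

Fix a stationary solution. The \emph{critical graph} is the union, over $P\in\Pp(\bar V)$, of the transition graphs of $P$ restricted to its recurrent states. We denote its set of vertices by $\Cc$. The \emph{cyclicity} $c$ is the least common multiple of the periods of its strongly connected components. By \cite[Proposition 2.5 and Corollary 2.6]{AG}, the critical graph does not depend on the choice of $\bar V$, and there is a single matrix $P^*\in\Pp(\bar V)$ whose transition graph, restricted to its recurrent states, is the whole critical graph. Set
\[
\bar T(V)=W(\bar\pi)+T(V)-\bar\lambda,\qquad \Ee=\{V\in\Rr^d:\bar T^c(V)=V\}.
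\]

In all the proofs of \S\ref{apb}, \S\ref{cvte} and \S\ref{cvf} we use the following normalization. We replace $W$ by $W-W(\bar\pi)$, $L_i$ by $L_i+W_i(\bar\pi)-\bar\lambda$, and $V^n$ by $V^n-(N-n)\bar\lambda$. Thus
\[
W(\bar\pi)=0,\qquad\bar\lambda=0,\qquad T=\bar T,\qquad T(\bar V)=\bar V.
\]
Lemmas and propositions are stated with this normalization, and theorems without it. For a solution we write
\[
x^n=\pi^n-\bar\pi,\qquad g^n=W(\pi^n),
\]
so that $|g^n|\le C|x^n|$ and $x^n\cdot g^n\ge\gamma|x^n|^2$. Note that $x^n$ is orthogonal to the constants. Define
\[
r(V)=\bar\pi\cdot(V-T(V))=\sum_i\bar\pi_i\big(L_i(\bar P_{i\cdot})+\bar P_{i\cdot}\cdot V-T(V)_i\big)\ge0.
\]
The second equality holds because $\bar\pi\bar P=\bar\pi$ and $\sum_i\bar\pi_iL_i(\bar P_{i\cdot})=\bar\pi\cdot(\bar V-\bar P\bar V)=0$.

If $V\in\Ee$, then $\sum_{j<c}r(T^jV)=0$, so $r$ vanishes on $\Ee$. This means that the rows of $\bar P$ with $\bar\pi_i>0$ are optimal for every $V\in\Ee$. Hence $\bar\pi$ and the orbit of any $V\in\Ee$ form a periodic solution. When $c=1$, $\Ee$ is exactly the set of stationary value functions.

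\section{A-priori bounds}\label{apb}

Here we fix a solution with horizon $N$. We first bound the squares of the $x^n$. We then show that the variation of $V^n$, taken with step $c$, is controlled by
\[
S=\sum_{n=0}^{N}|x^n|.
\]

\subsection{Decay of the energy}

We have $\bar\pi\cdot(V^n-V^{n+1})=\bar\pi\cdot g^n-r(V^{n+1})$, and the same identity holds for any sequence with $U^n=\tilde g^n+T(U^{n+1})$. Combining these with \eqref{one} gives
\begin{equation}\label{basic}
x^n\cdot(V^n-U^n)-x^{n+1}\cdot(V^{n+1}-U^{n+1})\ge x^n\cdot(g^n-\tilde g^n)+r(V^{n+1})-r(U^{n+1}).
\end{equation}

\begin{lem}\label{decay}
Let $\alpha\in\{0,1\}$. Suppose $|\psi_n|\le A$ for $0\le n\le K$, and that for $0\le n<K$ there are $e_n,b_n\ge0$ with
\[
\psi_n-\psi_{n+1}\ge e_n,\qquad|\psi_n|\le b_n\sqrt{e_n}.
\]
Suppose also that, for every $M$, the sum of $b_n$ over any $M$ consecutive indices is at most $AM^{1-\alpha}$. Then, for all integers $M\ge1$,
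\[
E(M):=\sum_{M\le n<K-M}e_n\le A'M^{-1-2\alpha},
\]
where $A'$ depends only on $A$.
\end{lem}
\begin{proof}
Suppose $K\ge4M$. Each of the blocks $[M,2M)$ and $[K-2M,K-M)$ contains an index with $e_n\le3E(M)/M$ and $b_n\le3AM^{-\alpha}$. Call these indices $n_1$ and $n_2$. Then
\[
E(2M)\le\psi_{n_1}-\psi_{n_2}\le12AM^{-\alpha-1/2}\sqrt{E(M)}.
\]
If $K<4M$, then $E(2M)=0$. So $F(M)=M^{1+2\alpha}E(M)$ satisfies $F(2M)\le96A\sqrt{F(M)}$ and $F(1)\le2A$. Hence $F$ is bounded on the powers of $2$. This suffices because $E$ is nonincreasing.
\end{proof}

\begin{pro}\label{energy}
Let $e^n=\gamma|x^n|^2+r(V^{n+1})$. Then
\[
\sum_{0\le n<N}e^n\le C,\qquad\sum_{M\le n<N-M}e^n\le\frac CM\quad(M\ge1).
\]
\end{pro}
\begin{proof}
Let $\psi_n=x^n\cdot(V^n-\bar V)$. Inequality \eqref{basic} with $U^n=\bar V$ gives $\psi_n-\psi_{n+1}\ge e^n$, and lemma \ref{oscil} gives $|\psi_n|\le C|x^n|$. Sum over $n$ for the first bound. Apply lemma \ref{decay} with $\alpha=0$ for the second.
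\end{proof}

\subsection{Variation of the value function}

Let $w^n=V^n-\bar V$. The next lemma says that optimal agents reach the critical states quickly.

\begin{lem}\label{hit}
There is an integer $m\le C$ with the following property. If $n+m\le N$ and $\sum_{k<m}\|g^{n+k}\|\le1$, then the Markov chain $Y_0,Y_1,\dots$ with transition matrices $P^n,P^{n+1},\dots$, started at any state, visits $\Cc$ before time $m$ with probability at least $1/2$.
\end{lem}
\begin{proof}
The function $\ell_i(p)=L_i(p)+p\cdot\bar V-\bar V_i$ is nonnegative, and it vanishes exactly when $p$ is optimal for $\bar V$ at state $i$. We have $w^n_i=g^n_i+\ell_i(P^n_{i\cdot})+P^n_{i\cdot}\cdot w^{n+1}$. Under the hypothesis on $g$ we also have $w^n\le\tp w^{n+m}+1$. Therefore
\[
\mathbb E\sum_{k<m}\ell_{Y_k}(P^{n+k}_{Y_k\cdot})\le\osc w^{n+m}+2\le C.
\]
Define $\nu\in\Sss$ and a stochastic matrix $P$ by
\[
\nu_j=\frac1m\sum_{k<m}\mathbb P(Y_k=j),\qquad\nu_jP_{j\cdot}=\frac1m\sum_{k<m}\mathbb P(Y_k=j)P^{n+k}_{j\cdot}.
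\]
Then $|\nu P-\nu|\le2/m$. By convexity, $\nu_j\ell_j(P_{j\cdot})\le C/m$ whenever $\nu_j>0$.

Suppose the property fails for arbitrarily large $m$, for some solutions with the given bound on $V^N$. In the limit we obtain $\nu$ and $P$ such that $\nu P=\nu$, the mass of $\nu$ outside $\Cc$ is at least $1/2$, and $\ell_j(P_{j\cdot})=0$ whenever $\nu_j>0$. After changing the rows with $\nu_j=0$ we have $P\in\Pp(\bar V)$. The support of $\nu$ consists of recurrent states of $P$, so it lies in $\Cc$. This is a contradiction.
\end{proof}

\begin{pro}\label{variation}
We have $\displaystyle\sum_{n=0}^{N-c}|V^{n+c}-V^n|\le C(1+S)$.
\end{pro}
\begin{proof}
Let $\Delta^n=V^n-V^{n+c}$. Since $\|T(V)-V\|\le\osc(V-\bar V)$, we have $|\Delta^n|\le C$. Nonexpansiveness gives $|w^n|\le C(1+S)$.

We first consider only the coordinates in $\Cc$. The restriction $R$ of $P^*$ to $\Cc$ is a stochastic matrix, and it has a strictly positive invariant probability $\mu$. By \eqref{super},
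\[
w^n=g^n-\xi^n+Rw^{n+1}\quad\text{on }\Cc,\qquad\text{with }\xi^n\ge0.
\]
Multiplying by $\mu$ and summing gives $\sum_n\mu\cdot\xi^n\le C(1+S)$. So $f^n=g^n-\xi^n$ satisfies $\sum_n|f^n|\le C(1+S)$. On $\Cc$ we have
\[
w^n=R^{N-n}w^N+\sum_{k<N-n}R^kf^{n+k},\qquad\Delta^n=\sum_{k<c}R^kf^{n+k}+(R^c-I)w^{n+c}.
\]
By the Perron--Frobenius theorem, the eigenvalues of $R$ of modulus one are semisimple $c$-th roots of unity. Thus $(R^c-I)R^k$ decays exponentially in $k$, and
\[
\sum_n\max_{i\in\Cc}|\Delta^n_i|\le C(1+S).
\]

For the other coordinates, set $b_n=\|g^n\|+\|g^{n+c}\|+\max_{i\in\Cc}|\Delta_i^n|$. By \eqref{super},
\[
\Delta^n\le g^n-g^{n+c}+P^{n+c}\Delta^{n+1},\qquad-\Delta^n\le g^{n+c}-g^n+P^n(-\Delta^{n+1}).
\]
Let $m$ be given by lemma \ref{hit}, and suppose $n+m+c\le N$ and $\sum_{k<m}b_{n+k}\le1$. Iterate each inequality along its Markov chain, stopped at the first visit to $\Cc$ or at time $m$. Lemma \ref{hit} gives
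\[
\|\Delta^n\|\le\tfrac12\|\Delta^{n+m}\|+C\sum_{k<m}b_{n+k}.
\]
This also holds when $\sum_{k<m}b_{n+k}>1$, because $|\Delta^n|\le C$. Summing over $n$, and bounding the last $m$ terms by a constant, completes the proof.
\end{proof}

\section{An inequality for convex hulls}\label{hull}

This section is independent of the game. We show that a long path in a bounded set can use only a small part of its length to leave the convex hull of its past. Related length bounds are known for steepest descent curves and self-contracted curves \cite{MP,DDDL,ST,DDD}. From that literature we borrow the use of widths in finitely many directions, as in \cite{DDD}, and of induction on the dimension, as in \cite{ST}. We combine them with the classical fact that a Lipschitz map is nearly affine at most scales \cite{Do}.

Let $z:I\to\Rr^q$ be $1$-Lipschitz on a compact interval $I$. We call $\nu\in\Rr^q$ an \emph{$\ep$-normal} at $s\in I$ if $|\nu|\le1$ and
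\[
\nu\cdot(z(r)-z(s))\le\ep(s-r)\qquad\text{for all }r\in I,\ r\le s.
\]
Where $z'(s)$ exists, let $\omega_\ep(s)\in[0,1]$ be the maximum of $\nu\cdot z'(s)$ over the $\ep$-normals at $s$. It is an upper semicontinuous function of $(s,z'(s))$, so it is measurable.

\begin{lem}\label{normal}
For every $q\ge0$ and $\eta>0$ there is $\ep>0$ such that $\int_I\omega_\ep\le\eta|I|$ whenever $\diam z(I)\le\ep|I|$.
\end{lem}
\begin{proof}
The case $q=0$ is trivial. Let $q\ge1$ and $\eta<1$, and let $\ep_0\le\eta$ be a constant that works for $q-1$ and $\eta$. By scaling we take $I=[0,1]$. It suffices to find $\ep$ for which $\int_I\omega_\ep\le9\eta$. Put
\[
\theta=\frac{\ep_0^2}{48(q+1)}.
\]

\emph{Step 1: constants and exceptional sets.}
Extend $z$ by constants outside $I$. For $t>0$ and $0\le\alpha\le1$ let
\[
D_{\alpha,t}(s)=\frac{z(s-t+3\alpha t)-(1-\alpha)z(s-t)-\alpha z(s+2t)}t,\qquad\beta(s,t)=\max_\alpha|D_{\alpha,t}(s)|.
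\]
The function $D_{\alpha,t}$ is obtained from $z'$ by a Fourier multiplier of modulus at most an absolute constant times $\min(|t\xi|,|t\xi|^{-1})$. By Plancherel's theorem, $\sum_{j\in\mathbb Z}\int|D_{\alpha,2^j}|^2$ is bounded by an absolute constant. Also $D_{\alpha,t}(s)$ is $6$-Lipschitz in $\alpha$. So $\beta(s,t)>\theta$ forces $|D_{\alpha,t}(s)|>\theta/2$ for some $\alpha$ in a finite set that depends only on $\theta$. By Chebyshev's inequality there are a number $J_0=J_0(\theta,\eta)$ and a set $Z_1$ with $|Z_1|\le\eta$ such that, for $s\notin Z_1$, at most $J_0$ integers $j$ satisfy $\beta(s,2^j)>\theta$.

Choose $M\ge1$ so that every interval $(\rho/M,\theta\rho/2]$, $\rho>0$, contains more than $J_0$ numbers $2^j$. Let $\kappa=\theta/M$, and let $\mathcal N$ be a finite $\kappa\theta$-dense subset of the ball of radius $2$ in $\Rr^q$. Choose $\sigma>0$ with $4\sigma\,\#\mathcal N\le\theta\eta$, and set $\ep=\theta\sigma$.

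For $\mu\in\mathcal N$ the function
\[
H_\mu(s)=\max_{0\le r\le s}\,(\mu\cdot z(r)+2\sigma r)
\]
is nondecreasing, and it increases by at most $2\ep+2\sigma\le4\sigma$ on $I$. So $H=\sum_\mu H_\mu$ increases by at most $\theta\eta$. By the rising sun lemma there is a set $Z_2$ with $|Z_2|\le\eta$ such that
\begin{equation}\label{sun}
H(s+t)-H(s)\le\theta t\qquad\text{for }s\notin Z_2,\ 0<t\le1-s.
\end{equation}

\emph{Step 2: good intervals.}
Call a nondegenerate closed interval $J\subset I$ good if there is a unit vector $e$ with two properties. First, $|\nu\cdot e|\le\ep_0/2$ for every $\ep$-normal $\nu$ at a point of $J$. Second, $\diam\Pi z(J)\le\ep_0|J|$, where $\Pi$ is the orthogonal projection onto $e^\perp$.

On a good interval, $\Pi\nu$ is an $\ep_0$-normal of $\Pi z|_J$, and $\nu\cdot z'\le\Pi\nu\cdot\Pi z'+\ep_0/2$. The induction hypothesis gives $\int_J\omega_\ep\le2\eta|J|$. The union of the good intervals differs from the union of their interiors by a countable set. A compact subset of the latter is covered by finitely many of these interiors, with overlap at most two. Hence the integral of $\omega_\ep$ over the union of the good intervals is at most $4\eta$.

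\emph{Step 3: a critical radius.}
Fix a point $s\in[\eta,1-\eta]\setminus(Z_1\cup Z_2)$ at which $z$ is differentiable. For $\rho>0$ let $K(\rho)$ be the convex hull of the unit vectors
\[
e_r=\frac{z(r)-z(s)}{|z(r)-z(s)|},\qquad\text{where }0\le r<s\text{ and }|z(r)-z(s)|\ge\max(\rho,\sigma(s-r)).
\]
Let $\rho_s$ be the supremum of the $\rho$ for which $K(\rho)$ meets the closed ball of radius $\theta$ about $0$, with $\rho_s=0$ if there is none. Note that $\rho_s\le\ep$.

We claim that if $Mt>\rho_s$ and $s+2t\le1$, then every $\ep$-normal $\nu$ at a point $s'\in[s,s+t]$ satisfies
\begin{equation}\label{nopoke}
\nu\cdot(z(s+2t)-z(s'))\le10\theta t.
\end{equation}
By separation there is a unit vector $u$ with $u\cdot e\le-\theta$ for all $e\in K(Mt)$. Take $\mu\in\mathcal N$ with $|\mu-\nu-\kappa u|\le\kappa\theta$. Then $|\mu-\nu|\le2\kappa\le1$, and $(\mu-\nu)\cdot e\le0$ on $K(Mt)$. For $r<s$, either $e_r$ is one of the vectors that generate $K(Mt)$, or $|z(r)-z(s)|<\max(Mt,\sigma(s-r))$. In both cases
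\[
(\mu-\nu)\cdot(z(r)-z(s))\le2\theta t+\sigma(s-r).
\]
Add to this the inequalities $\nu\cdot(z(r)-z(s'))\le\sigma(s'-r)$ and $(\mu-\nu)\cdot(z(s)-z(s'))\le2\theta t$. The result is
\[
H_\mu(s)\le\mu\cdot z(s')+2\sigma s'+4\theta t.
\]
On the other hand $H_\mu(s+2t)\ge\mu\cdot z(s+2t)+2\sigma s'$. By \eqref{sun}, $\mu\cdot(z(s+2t)-z(s'))\le6\theta t$, and \eqref{nopoke} follows.

If $\rho_s=0$, take $s'=s$ and let $t\to0$ in \eqref{nopoke}. This gives $\omega_\ep(s)\le5\theta\le\eta$.

\emph{Step 4: if $\rho_s>0$, then $s$ lies in a good interval.}
Choose $t=2^j\in(\rho_s/M,\theta\rho_s/2]$ with $\beta(s,t)\le\theta$. Since $2t\le\eta$, the interval $[s-t,s+2t]$ lies in $I$. On it, $z$ is within $\theta t$ of an affine map with some slope $v$. Let $J=[s,s+t]$, and let $\nu$ be an $\ep$-normal at a point $s'\in J$. From \eqref{nopoke} we get $\nu\cdot v\le12\theta$. From the definition of an $\ep$-normal with $r=s-t$ we get $\nu\cdot v\ge-4\theta$.

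If $|v|\ge\ep_0/2$, take $e=v/|v|$. Then $|\nu\cdot e|\le24\theta/\ep_0\le\ep_0/2$ and $\diam\Pi z(J)\le2\theta t$, so $J$ is good.

If $|v|<\ep_0/2$, then $\diam z(J)\le\ep_0t$, and only the first property has to be checked. By Carath\'eodory's theorem there is a convex combination $\sum_{k=0}^q\lambda_ke_{r_k}$ of generators of $K(\rho_s/2)$ with norm at most $\theta$. We may assume $\lambda_0\ge1/(q+1)$. For each $k$,
\[
\nu\cdot(z(r_k)-z(s))\le\ep(s-r_k)+2t\le3\theta|z(r_k)-z(s)|,
\]
so $\nu\cdot e_{r_k}\le3\theta$. It follows that $\lambda_0\,\nu\cdot e_{r_0}\ge-4\theta$. Thus $|\nu\cdot e_{r_0}|\le4(q+1)\theta\le\ep_0/2$, and $J$ is good with $e=e_{r_0}$.

The points excluded in step 3 have measure at most $4\eta$. Together with steps 2 and 3 this gives $\int_I\omega_\ep\le4\eta+4\eta+\eta$.
\end{proof}

\begin{pro}\label{convhull}
For every $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $d$, such that all $y_0,\dots,y_m\in\Rr^d$ satisfy
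\[
\sum_{k=1}^m\dist\big(y_k,\conv\{y_0,\dots,y_{k-1}\}\big)\le\eta\sum_{k=1}^m|y_k-y_{k-1}|+C_\eta\diam\{y_0,\dots,y_m\}.
\]
\end{pro}
\begin{proof}
Let $z:I\to\Rr^d$ be the polygonal path through the $y_k$, parametrized by arc length, and let $\ep$ be given by lemma \ref{normal}. On the segment from $y_{k-1}$ to $y_k$, the function $f(s)=\dist(z(s),\conv\{y_0,\dots,y_{k-1}\})$ is convex and starts at $0$, so it is nondecreasing. Where $f(s)>0$, the gradient $\nu$ of the distance function satisfies $\nu\cdot z'(s)=f'(s)\ge0$. Hence $\nu$ is a $0$-normal at $s$. The left hand side is therefore at most $\int_I\omega_\ep$. This is at most $\eta|I|$ if $\diam z(I)\le\ep|I|$. Otherwise it is at most $|I|\le\ep^{-1}\diam z(I)$.
\end{proof}

\section{Convergence to equilibrium}\label{cvte}

We now return to the game. We first prove that $S$ is bounded independently of $N$, and then deduce pointwise estimates.

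\subsection{Summability}

\begin{pro}\label{sum}
Every solution satisfies $S\le C$.
\end{pro}
\begin{proof}
We may assume $N\ge4$. Let $K=\lfloor N/4\rfloor$. By proposition \ref{energy},
\begin{equation}\label{middle}
\sum_{K\le n<N-K}e^n\le C/N.
\end{equation}
Hence $\sum_{K\le n<N-K}|x^n|\le C$. Moreover there are indices $n_*\in[K,2K)$ and $n^*\in[N-2K,N-K)$ with $|x^{n_*}|+|x^{n^*}|\le C/N$.

\emph{Step 1: a separation inequality.}
We treat the two ends of the game together. Let $\Pi$ be the projection orthogonal to the constants. For $0\le n\le K$, define at the initial end
\[
\xi_n=x^n,\qquad y_n=\Pi V^n,\qquad D_n=\frac1N+\sum_{n\le k<K}e^k,
\]
and at the terminal end
\[
\xi_n=-x^{N-n},\qquad y_n=\Pi V^{N-n},\qquad D_n=\frac1N+\sum_{N-K\le k<N-n}e^k.
\]
In both cases $|y_n|\le C$, the sequence $D_n$ is nonincreasing, $D_0\le C$, $D_K=1/N$, and
\begin{equation}\label{tail}
\sum_{n<j\le K}|\xi_j|^2\le CD_n.
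\end{equation}
We claim that, for a constant $C_1\ge1$,
\begin{equation}\label{sep}
\xi_n\cdot(y_n-y_m)\ge\tfrac12D_n-C_1D_m\qquad(0\le n\le m\le K).
\end{equation}
Apply \eqref{basic} to a shifted sequence $U^k=V^{k+l}$. Its right hand side at time $k$ is at least
\[
\gamma|x^k|^2-C|x^k||x^{k+l}|+r(V^{k+1})-r(V^{k+l+1})\ge\tfrac12e^k-Ce^{k+l}.
\]
At the initial end, take $l=m-n$ and sum over $n\le k<n_*$. At the terminal end, take $l=n-m$ and sum over $n^*\le k<N-n$. The boundary term at $n_*$ or $n^*$ is $O(1/N)$. The sum of the $e^k$ is at least $D_n-1/N$. Each index $k+l$ occurs in $D_m$ or in \eqref{middle}, so the sum of the $e^{k+l}$ is at most $CD_m$. Since $D_m\ge1/N$, this proves \eqref{sep}.

\emph{Step 2: blocks of comparable energy.}
Let $\Theta=4C_1$. Split $\{0,\dots,K\}$ into the intervals
\[
I_k=\{n:\Theta^{-k-1}<D_n\le\Theta^{-k}\},\qquad k\in\mathbb Z.
\]
Let $a_k$ be the first element of a nonempty $I_k$. If $a_k\ne0$, then $|\xi_{a_k}|^2\le CD_{a_k-1}$ by \eqref{tail}. The indices $a_k-1$ lie in distinct blocks, so $\sum_k|\xi_{a_k}|\le C$ by comparison with a geometric series.

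For each $k$ such that $I_k'=I_k\setminus\{a_k\}$ is nonempty, set $\ell_k=\sum_{n\in I_k'}|\xi_n|$, and choose $n_k\in I_k'$ at which $|\xi_n|$ is smallest. By \eqref{tail} with $n=a_k$,
\begin{equation}\label{block}
|\xi_{n_k}|\,\ell_k\le C\Theta^{-k},\qquad\ell_k^2\le CN\Theta^{-k}.
\end{equation}
Inequality \eqref{sep} with $n=n_k$ and $m=K$ gives $\Theta^{-k}\le C\max(|\xi_{n_k}|,1/N)$. In either case \eqref{block} yields $\ell_k\le C$.

\emph{Step 3: summing the blocks.}
Divide these indices $k$ into at most $2c$ families, according to the parity of $k$ and the residue of $n_k$ modulo $c$. If $j>k$ are in the same family, then $D_{n_j}\le D_{n_k}/\Theta$, and \eqref{sep} gives
\[
\xi_{n_k}\cdot(y_{n_k}-y_{n_j})\ge\tfrac14\Theta^{-k-1}.
\]
By \eqref{block}, every $k$ other than the last of its family satisfies
\[
\ell_k\le C\dist\big(y_{n_k},\conv\{y_{n_j}:j>k\text{ in the same family}\}\big).
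\]
The times $n_k$ in one family are increasing and congruent modulo $c$. By proposition \ref{variation}, the polygonal path through the corresponding points $y_{n_k}$ has length at most $C(1+S)$. Apply proposition \ref{convhull} to each family, in reverse order. Adding the contributions of the two ends and of the middle, we obtain
\[
S\le C\eta(1+S)+C(1+C_\eta),
\]
with $C$ independent of $\eta$. A small enough $\eta$ gives the result.
\end{proof}

\subsection{Pointwise estimates}

\begin{teo}\label{teoA}
Suppose assumptions \ref{hp1} and \ref{hp2} hold. There is a constant $C$, depending only on $L$, $W$ and a bound for $|V^N|$, such that every solution satisfies the following, where $v^n=V^n-(N-n)\bar\lambda$.
\begin{itemize}
\item[(a)] $\displaystyle\sum_{n=0}^N|\pi^n-\bar\pi|+\sum_{n=0}^{N-c}|v^{n+c}-v^n|+\max_n|v^n|\le C$.
\item[(b)] $\displaystyle\sum_{M\le n<N-c-M}|\pi^{n+c}-\pi^n|^2\le CM^{-3}$ for all $M\ge1$.
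\item[(c)] Both $|\pi^n-\bar\pi|$, for $n\le N$, and $|v^{n+c}-v^n|$, for $n\le N-c$, are at most $C/(1+\min(n,N-n))$.
\end{itemize}
\end{teo}
\begin{proof}
With our normalization $v^n=V^n$. Part (a) follows from propositions \ref{sum} and \ref{variation} and from $|V^n-\bar V|\le C(1+S)$.

For (b), apply \eqref{two} to the solution and its shift by $c$. By (a), lemma \ref{decay} applies with $\alpha=1$, $K=N-c$, and
\[
\psi_n=(x^{n+c}-x^n)\cdot(V^{n+c}-V^n),\quad e_n=\gamma|x^{n+c}-x^n|^2,\quad b_n=\gamma^{-1/2}|V^{n+c}-V^n|.
\]

For (c), let $M=\lfloor\min(n,N-n)/4\rfloor$. We may assume $M\ge c$. By (b) and the Cauchy--Schwarz inequality,
\[
\sum_{n\le k\le n+M}|x^{k+c}-x^k|\le C/M.
\]
By (a) there is $m\in[n,n+M]$, congruent to $n$ modulo $c$, with $|x^m|+|V^{m+c}-V^m|\le C/M$. Hence $|x^n|\le C/M$. Finally, by nonexpansiveness,
\[
\|V^{n+c}-V^n\|\le\|V^{m+c}-V^m\|+\sum_{n\le k<m}\|g^{k+c}-g^k\|\le C/M.\qedhere
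\]
\end{proof}

By (c), every limit point of $v^n$, as $\min(n,N-n)\to\infty$, belongs to $\Ee$. If $\Ee$ is a single point modulo constants, this already gives the convergence of $(\pi^n,V^n)$ to $(\bar\pi,\bar V)$ in $\Sss\times\Rr^d/\Rr$, as in \cite{GMS}. The next section deals with a general $\Ee$, and with the additive constant.

\section{Convergence of the value function}\label{cvf}

In this section assumptions \ref{hp1}--\ref{hp4} hold. We fix the initial distribution, the terminal cost and a residue $\rho\in\{0,\dots,c-1\}$. For each $N\equiv\rho\pmod c$ we choose a solution $(\pi^n_N,V^n_N)$. We extract limits near both ends of the game and on the time scale $N$, and we show that they do not depend on the subsequence.

\subsection{Limits along subsequences}

Define functions $X_N,G_N$ with values in $(\Rr^d)^c$, and $\Vv_N$ with values in $\Rr^d$, by affine interpolation of
\[
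X_N(n/N)=N(x_N^n,\dots,x_N^{n+c-1}),\quad G_N(n/N)=N(g_N^n,\dots,g_N^{n+c-1}),\quad\Vv_N(n/N)=V_N^n,
\]
where $n$ runs over the multiples of $c$. The components of $X_N$ and $G_N$ are indexed by $0\le j<c$, and a dot denotes the derivative in $t$. By theorem \ref{teoA}, on each compact subinterval of $(0,1)$ the $X_N$ are bounded in $H^1$ and the $\Vv_N$ are bounded in $W^{1,\infty}$.

Call a sequence of horizons $N\to\infty$ \emph{regular} if along it $X_N\to X$ and $\Vv_N\to\Vv$ locally uniformly on $(0,1)$, and, for each $n\ge0$,
\[
(x_N^n,V_N^n)\to(\hat x^n,\hat V^n),\qquad(x_N^{N-n},V_N^{N-n})\to(\check x^n,\check V^n).
\]
Every sequence of horizons has a regular subsequence. Along a regular sequence, assumption \ref{hp4} and the Lipschitz continuity of $W$ give $G_N\to G$ locally uniformly, where $G_j=W'(X_j)$. The map $W'$ is strongly monotone with constant $\gamma$.

Since $\Pp$ has closed graph, $(\bar\pi+\hat x^n,\hat V^n)$ solves \eqref{mfg} for all $n\ge0$. Similarly $(\bar\pi+\check x^{N-n},\check V^{N-n})$ is a solution with horizon $N$, for any $N$. By theorem \ref{teoA}, the sequences $\hat x^n$ and $\check x^n$ are summable, and the limits
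\[
U_0=\lim_{k\to\infty}\hat V^{ck},\qquad U_1=\lim_{k\to\infty}\check V^{\rho+ck}
\]
exist. The vectors $U_0$, $U_1$ and $\Vv(t)$ all belong to $\Ee$. For $U\in\Ee$ and $n\le m$ congruent modulo $c$, nonexpansiveness gives
\begin{equation}\label{stay}
\|V_N^n-U\|\le\|V_N^m-U\|+\sum_{n\le k<m}\|g_N^k\|.
\end{equation}

From now on we fix two regular sequences, possibly equal. The limits along the second one carry a tilde. We set
\[
\Psi(t)=(X_0(t)-\tilde X_0(t))\cdot(\Vv(t)-\tilde\Vv(t)).
\]

\subsection{The two ends}

\begin{lem}\label{ends}
The sequence $(\hat x^n)$ and the vector $U_1$ are the same for the two regular sequences. Moreover
\[
\lim_{t\to0}\Vv(t)=U_0,\qquad\lim_{t\to1}\Vv(t)=U_1,\qquad\liminf_{t\to0}\Psi(t)\le0\le\limsup_{t\to1}\Psi(t).
\]
\end{lem}
\begin{proof}
Write $\hat y^n$ and $\check y^n$ for the limits of $x_N^n$ and $x_N^{N-n}$ along the second sequence, and let $N$ run through the first. Fix $t\in(0,1)$. Since $\tau_N=\sum_{k\ge tN}|\hat y^k|\to0$, there are multiples $n_N$ of $c$ with $n_N/N\to t$ and $N\hat y^{n_N}\to0$. Indeed, it is enough to minimize $|\hat y^n|$ over the multiples of $c$ in a window starting at $tN$ and of length $N\max(\sqrt{\tau_N},N^{-1/2})$.

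Apply \eqref{two} on $[0,n_N]$ to the solution with horizon $N$ and to the limit solution at the initial end of the second sequence. They have the same initial distribution, so $\psi^0=0$. Multiplying by $N$, we obtain
\begin{equation}\label{B0}
\limsup_N\ \gamma N\sum_{k<n_N}|x_N^k-\hat y^k|^2\le X_0(t)\cdot(\tilde U_0-\Vv(t)).
\end{equation}
At the other end the terminal costs agree, so $\psi^N=0$. With $n_N$ now chosen so that $N\check y^{N-n_N}\to0$, we obtain in the same way
\begin{equation}\label{B1}
\limsup_N\ \gamma N\sum_{n_N\le k<N}|x_N^k-\check y^{N-k}|^2\le X_0(t)\cdot(\Vv(t)-\tilde U_1).
\end{equation}
These inequalities show that $\hat x^n=\hat y^n$ for $n\ge0$ and $\check x^n=\check y^n$ for $n\ge1$. By the backward equation the $\check V^n$ agree too, so $U_1=\tilde U_1$.

Taking $t=2/3$ in \eqref{B0} and $t=1/3$ in \eqref{B1} gives, for large $N$,
\begin{equation}\label{layer}
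\sum_{k\le N/2}|x_N^k-\hat x^k|^2+\sum_{N/2\le k<N}|x_N^k-\check x^{N-k}|^2\le C/N.
\end{equation}
As step functions of $k/N$, both $N\hat x^k$ and $N\check x^{N-k}$ tend to $0$ in $L^1_{\rm loc}(0,1)$. So \eqref{layer} and Fatou's lemma give $X_0\in L^2(0,1)$.

Let $t<1/2$. Apply \eqref{stay} with $U=\Vv(t)$, with $n$ a fixed multiple of $c$, and with $m/N\to t$. By \eqref{layer} and the Cauchy--Schwarz inequality,
\[
\|\hat V^n-\Vv(t)\|\le C\sum_{k\ge n}|\hat x^k|+C\sqrt t.
\]
Letting $n\to\infty$ gives $|\Vv(t)-U_0|\le C\sqrt t$. For $t>1/2$, apply \eqref{stay} with $U=U_1$, $n/N\to t$ and $m=N-\rho-ck$. Letting $N\to\infty$ and then $k\to\infty$ gives $|\Vv(t)-U_1|\le C\sqrt{1-t}$.

All of this also holds with the two sequences exchanged. The right hand side of \eqref{B0} is nonnegative, so for $t<1/2$
\[
X_0\cdot(\Vv-\tilde\Vv)\le X_0\cdot(\tilde U_0-\tilde\Vv)\le C\sqrt t\,|X_0|.
\]
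Adding the symmetric inequality gives $\Psi\le C\sqrt t\,(|X_0|+|\tilde X_0|)$. The right hand side has lower limit $0$ as $t\to0$, because $X_0$ and $\tilde X_0$ are square integrable. In the same way \eqref{B1} gives $\Psi\ge-C\sqrt{1-t}\,(|X_0|+|\tilde X_0|)$ for $t>1/2$, and the last assertion follows.
\end{proof}

\subsection{Comparison of different horizons}

Inequality \eqref{two} compares two trajectories step by step. After rescaling, two horizons have different time steps, so it does not apply to them directly. The following lemma lets us pass from one time step to another.

\begin{lem}\label{tame}
Let $(A_h)_{0<h<1}$ be a definable family of subsets of a Euclidean space. Let $A_0$ be the set of limits of sequences $z_k\in A_{h_k}$ with $h_k\to0$. Then $A_0$ is closed, and $\lim_{h\to0}\dist(z,A_h)=0$ for every $z\in A_0$.
\end{lem}
\begin{proof}
Closedness follows by a diagonal argument. The function $h\mapsto\min(1,\dist(z,A_h))$ is definable, so it has a limit at $0$. If $z\in A_0$, its lower limit is $0$.
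\end{proof}

\begin{pro}\label{uniqueX}
We have $X=\tilde X$, and hence $G=\tilde G$.
\end{pro}
\begin{proof}
Let $\Mm_h$ be the set of points $z=(X,G,V,Y,Z)\in(\Rr^d)^c\times(\Rr^d)^c\times(\Rr^d)^3$ for which there is a trajectory $(\pi^j,V^j)_{0\le j\le c}$ with forcing $(hG_j)$ such that
\[
\pi^j=\bar\pi+hX_j\ \ (j<c),\qquad\pi^c=\bar\pi+hX_0+ch^2Y,\qquad V^0=V,\qquad V^c=V+chZ.
\]
By assumption \ref{hp3} this family is definable. Note that it does not involve the map $W$. For two points $z,\tilde z$, with differences denoted by $\delta$, put
\[
F(z,\tilde z)=c\,(\delta Y\cdot\delta V+\delta X_0\cdot\delta Z)+\sum_{j<c}\delta X_j\cdot\delta G_j.
\]
If both points are in the same $\Mm_h$, sum \eqref{two} over the $c$ steps and divide by $h^2$. This gives
\[
F(z,\tilde z)+c^2h\,\delta Y\cdot\delta Z\le0.
\]
By lemma \ref{tame}, any two points of $\Mm_0$ can be approximated using the same $h$. So $F\le0$ on $\Mm_0\times\Mm_0$. By compactness, for each $\Lambda$,
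\begin{equation}\label{cross}
\limsup_{h,\tilde h\to0}\ \sup\{F(z,\tilde z):z\in\Mm_h,\ \tilde z\in\Mm_{\tilde h},\ |z|+|\tilde z|\le\Lambda\}\le0.
\end{equation}

For $n$ a multiple of $c$ and $t\in(n/N,(n+c)/N)$, the point
\[
z_N(t)=\big(X_N(n/N),\,G_N(n/N),\,\Vv_N(n/N),\,\dot X_{N,0}(t),\,\dot\Vv_N(t)\big)
\]
belongs to $\Mm_{1/N}$. Fix $0<a<b<1$. On $[a,b]$ the fourth entry of $z_N$ is bounded in $L^2$, and the others are uniformly bounded. Let $N_k$ and $\tilde N_k$ be the two regular sequences, and write $z_k=z_{N_k}$ and $\tilde z_k=z_{\tilde N_k}$. Then $|F(z_k,\tilde z_k)|\le C_{a,b}(1+|z_k|+|\tilde z_k|)$. So, for $\Lambda\ge1$, the set where $|z_k|+|\tilde z_k|>\Lambda$ contributes at most $C_{a,b}/\Lambda$ to the integral of $F$. With \eqref{cross} this gives
\[
\limsup_k\int_a^bF(z_k,\tilde z_k)\,dt\le0.
\]
The first three entries of $z_k$ and $\tilde z_k$ converge uniformly on $[a,b]$, and the last two converge weakly in $L^2$. We can therefore pass to the limit:
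\[
c\,(\Psi(b)-\Psi(a))+\int_a^b\sum_{j<c}(X_j-\tilde X_j)\cdot(G_j-\tilde G_j)\,dt\le0.
\]
Hence $\gamma\int_a^b|X-\tilde X|^2\le c\,(\Psi(a)-\Psi(b))$. Let $a\to0$ and $b\to1$ along sequences given by lemma \ref{ends}.
\end{proof}

Monotonicity says nothing more about the value function. To identify it we use the maximum principle, with constant test vectors as in the theory of accretive operators.

\begin{pro}\label{uniqueV}
We have $\Vv=\tilde\Vv$.
\end{pro}
\begin{proof}
For $g\in(\Rr^d)^c$ let $T_g=(g_0+T)\circ\dots\circ(g_{c-1}+T)$. The map $(g,U)\mapsto T_g(U)$ is concave, and
\begin{equation}\label{comp}
\tp\big(T_g(U)-T_{\tilde g}(\tilde U)\big)\le\tp(U-\tilde U)+\sum_j\|g_j-\tilde g_j\|.
\end{equation}
Hence the sets
\[
\Kk_h=\{(U,G,Z):U-chZ\le T_{hG}(U)\}
\]
are convex. They form a definable family. For each multiple $n$ of $c$, the set $\Kk_{1/N}$ contains the point
\[
\big(V_N^{n+c},\ G_N(n/N),\ N(V_N^{n+c}-V_N^n)/c\big).
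\]

The function $\Phi=\tp(\tilde\Vv-\Vv)$ is locally Lipschitz. Let $t$ be a point at which $\Vv$, $\tilde\Vv$ and $\Phi$ are differentiable, and let $U$ and $Z$ be the value and the derivative of $\tilde\Vv$ at $t$. Average the points above over $tN\le n\le(t+\tau)N$. Let $N\to\infty$ along the second sequence, and then let $\tau\to0$. This shows that $(U,G(t),Z)\in\Kk_0$.

Now let $N$ run through the first sequence, and put $h=1/N$. By lemma \ref{tame} there are points $(U_h,G^h,Z_h)\in\Kk_h$ converging to $(U,G(t),Z)$. By \eqref{comp}, for $n$ a multiple of $c$,
\[
\tp(U_h-V_N^n-chZ_h)\le\tp(U_h-V_N^{n+c})+Ch\,|G^h-G_N(n/N)|.
\]
Fix $a>0$. The function $s\mapsto\tp(U_h-V_N^n+sZ_h)$ is convex, so
\begin{align*}
\tp(U_h-V_N^n)-\tp(U_h-V_N^{n+c})\le{}&\frac{ch}a\big[\tp(U_h-V_N^n+aZ_h)-\tp(U_h-V_N^n)\big]\\
&+Ch\,|G^h-G_N(n/N)|.
\end{align*}
Summing over $(t-\tau)N\le n\le tN$ and letting $N\to\infty$ gives
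\begin{align*}
&\tp(U-\Vv(t-\tau))-\tp(U-\Vv(t))\\
&\qquad\le\int_{t-\tau}^t\Big(\frac{\tp(U-\Vv(s)+aZ)-\tp(U-\Vv(s))}a+C|G(s)-G(t)|\Big)ds.
\end{align*}
Divide by $\tau$, let $\tau\to0$, and then let $a\to0$. If $I$ is the set of states at which $U-\Vv(t)$ is largest, we obtain
\[
\max_{i\in I}\dot\Vv_i(t)\le\max_{i\in I}Z_i.
\]
For each $i\in I$, the nonnegative function $\Phi-(\tilde\Vv_i-\Vv_i)$ vanishes at $t$. So $Z_i-\dot\Vv_i(t)=\dot\Phi(t)$ for all $i\in I$, and it follows that $\dot\Phi(t)\ge0$.

This holds for almost every $t$, so $\Phi$ is nondecreasing. By lemma \ref{ends}, $\Phi(t)\to0$ as $t\to1$. Therefore $\tilde\Vv\le\Vv$. Exchanging the two sequences completes the proof.
\end{proof}

\subsection{The convergence theorem}

\begin{teo}\label{teoB}
Suppose assumptions \ref{hp1}--\ref{hp4} hold, and let $c$ be the cyclicity of the critical graph. Fix an initial distribution and a terminal cost, and let $(\pi_N^n,V_N^n)$ be solutions with these data. Let $N\to\infty$ in a fixed residue class modulo $c$.
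\begin{itemize}
\item[(a)] For every fixed $n\ge0$, both $\pi_N^n$ and $V_N^n-(N-n)\bar\lambda$ converge in $\Rr^d$.
\item[(b)] There are a continuous curve $\Vv:[0,1]\to\Ee$, locally Lipschitz in $(0,1)$, and continuous functions $X_0,\dots,X_{c-1}:(0,1)\to\Rr^d$ with the following property. If $n/N\to t\in(0,1)$ and $n\equiv j\pmod c$, $0\le j<c$, then
\[
V_N^n-(N-n)\bar\lambda\to\bar T^{\,c-j}(\Vv(t)),\qquad N(\pi_N^n-\bar\pi)\to X_j(t).
\]
\item[(c)] The functions $X_j$ all vanish identically if and only if $\Vv$ is constant as a curve in $\Rr^d/\Rr$.
\end{itemize}
In particular, if $c=1$ the whole sequence converges, and $(\bar\pi,\Vv(t))$ is a stationary solution for every $t$.
\end{teo}
\begin{proof}
By propositions \ref{uniqueX} and \ref{uniqueV}, $X$ and $\Vv$ are the same for all regular sequences. So $X_N$ and $\Vv_N$ converge locally uniformly along the whole residue class. By lemma \ref{ends}, $\Vv$ extends continuously to $[0,1]$. For $n\equiv j$, the vector $V_N^n$ is obtained from $V_N^{n+c-j}$ by $c-j$ steps whose forcing tends to zero. This proves (b).

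By lemma \ref{ends}, the sequence $(\hat x^n)$ and the vector $U_0=\Vv(0)$ are the same for all regular sequences. Two limit sequences $(\hat V^n)$ therefore have the same forcing, so the maximum norm of their difference is nondecreasing in $n$. It tends to $0$ along the multiples of $c$, so the two sequences coincide. This proves (a).

If $X\equiv0$, then $G\equiv0$, and \eqref{stay} shows that $\Vv$ is constant. Conversely, suppose that $\Vv(t)-U$ is a constant vector for every $t$, where $U=\Vv(1/2)$. Let $(U^n)$ be the $c$-periodic sequence with $U^0=U$ and $U^n=T(U^{n+1})$. Then $r(U^n)=0$. Summing \eqref{basic}, multiplying by $N$ and passing to the limit gives
\[
\frac\gamma c\int_a^b|X|^2\,dt\le X_0(a)\cdot(\Vv(a)-U)-X_0(b)\cdot(\Vv(b)-U)=0
\]
for all $0<a<b<1$. This proves (c).
\end{proof}

In \cite{GMS} the game is played on $[-N,N]$ and observed at time $0$. This is the case $t=1/2$ of part (b).

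\section{Examples}\label{ex}

We first use games with two states to show that the rate $1/N$ is attained, that $\Vv$ need not be constant, and that the hypotheses on $W$ and the residue classes cannot be dropped. We then turn to assumption \ref{hp3}.

\subsection{Two states}

Let $L_i(p)=1-p_i$, so that changing state costs $1$. Take $\pi^0=(1,0)$ and $V^N=0$, and write $y=\pi_1-\pi_2$. If $0\le V_1-V_2\le1$, then $T(V)=V$ and it is optimal to stay. If $V_1-V_2=1$, the agents in state $1$ are indifferent. Hence, whenever $\pi\in\Sss$ satisfies $(N-1)(W_1(\pi)-W_2(\pi))=1$, there is a solution with
\[
\pi^n=\pi,\qquad V^n=(N-n)W(\pi)\qquad(1\le n\le N).
\]
In the three cases below $\bar\pi=(\frac12,\frac12)$ and $c=1$.

If $W(\pi)=\pi$, all four assumptions hold, $\bar\lambda=\frac12$ and $y=1/(N-1)$. So the order $1/N$ in theorem \ref{teoA} cannot be improved. The limit curve is $\Vv(t)=(1-t)(\frac12,-\frac12)$, which is not constant.

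If $W_i(\pi)=\pi_i+y\sin\ln|y|$, only assumption \ref{hp4} fails. Again $y=1/(N-1)$, and $V^1-(N-1)\bar\lambda=(\frac12,-\frac12)-\sin\ln(N-1)$ does not converge.

If $W(\pi)=(y+y^3/2,\,y-y^3/2)$, the coupling is polynomial and strictly monotone, but not strongly monotone. Now $\bar\lambda=0$ and $y=(N-1)^{-1/3}$, so $V^1$ grows like $N^{2/3}$ and theorem \ref{teoA} fails.

Finally, take instead $L_i(p)=p_i$, $W(\pi)=\pi$, $\pi^0=(\frac12,\frac12)$ and $V^N=(\frac12,0)$. Then $c=2$, and $V^0-N\bar\lambda$ alternates between $(\frac12,0)$ and $(0,\frac12)$.

\subsection{Oscillation with an affine coupling}

The last example hides a term $\sin\ln|s|$ in the curvature of a convex cost. Oscillations of this kind were used by Vigeral \cite{V} for zero-sum stochastic games.

\begin{teo}\label{teoC}
There is a game with four states that satisfies assumptions \ref{hp1}, \ref{hp2} and \ref{hp4}, in which $c=1$, the $L_i$ are finite and Lipschitz, and each $W_i$ is an increasing affine function of $\pi_i$, with the following property. For suitable fixed data, neither $V_N^0$ nor $V_N^{\lfloor N/2\rfloor}$ converges in $\Rr^4/\Rr$ along any arithmetic progression of horizons.
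\end{teo}
\begin{proof}
Define $\phi$ on $[-1,1]$ by $\phi(0)=0$ and $\phi'(s)=s(2+\sin\ln|s|)$. It is convex and nonnegative, since $2-\sqrt2\le\phi''\le2+\sqrt2$ away from $0$. Let $(k_{ij})$ be the symmetric matrix with zero diagonal, $k_{23}=0$, $k_{12}=k_{13}=1$, and $k_{i4}=10$ for $i\ne4$. Set
\[
L_i(p)=\sum_jk_{ij}p_j+(p_2+p_3)\,\phi\Big(\frac{p_2-p_3}{p_2+p_3}\Big),\qquad
W(\pi)=\big(\pi_1-\tfrac12,\ 6\pi_2-\tfrac32,\ 2\pi_3-\tfrac12,\ \pi_4\big).
\]
The last term of $L_i$, taken to be $0$ when $p_2+p_3=0$, is the perspective function of $\phi$. It is convex and Lipschitz. We have
\[
T(V)_i=\min\{k_{i1}+V_1,\ k_{i2}+b(V),\ k_{i4}+V_4\},
\]
where
\[
b(V)=\min_{|s|\le1}\Big\{\phi(s)+\frac{1+s}2V_2+\frac{1-s}2V_3\Big\}.
\]
A stationary solution is $\bar\pi=(\frac12,\frac14,\frac14,0)$, $\bar V=0$, $\bar\lambda=0$. The critical graph has a loop at every state, so $c=1$.

For small $s>0$ put
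\[
y=\frac{s+\phi'(s)}{1+2s},\qquad m=\frac12-y,\qquad\pi(s)=\Big(\frac12+y,\ m\frac{1+s}2,\ m\frac{1-s}2,\ 0\Big).
\]
Then $g=W(\pi(s))=(y,\,3ms-3y,\,-ms-y,\,0)$. The choice of $y$ gives $\phi'(s)+(g_2-g_3)/2=0$, so the minimum that defines $b=b(g)$ is attained at $s$. With $\sigma=\sin\ln s$,
\[
y=s(3+\sigma)+O(s^2),\qquad b=\frac s2-2y+O(s^2),\qquad y-b=s\Big(\frac{17}2+3\sigma\Big)+O(s^2).
\]
In particular $b<0<y$. For large $N$, the intermediate value theorem gives $s=s_N\to0$ with $(N-1)(y-b)=1$.

Take $\pi^0=(1,0,0,0)$ and $V^N=0$. We claim that the solution is given by
\[
\pi^n=\pi(s_N),\qquad V^n=g+(N-n-1)(y,b,b,0)\qquad(1\le n<N).
\]
For $1\le n\le N$ these formulas give $V_1^n=(N-n)y\in[0,1]$, $b(V^n)=(N-n)b\in[-1,0]$, $V_4^n=0$, and
\[
V^n_1-b(V^n)=\frac{N-n}{N-1}\in[0,1].
\]
So it is optimal to remain within each of the groups $\{1\}$, $\{2,3\}$ and $\{4\}$, and $T(V^n)=(N-n)(y,b,b,0)$. This verifies the backward equation. For $n<N$ we have $V_2^n-V_3^n=g_2-g_3$, so the optimal split between states $2$ and $3$ is given by $s_N$. At time $0$, the agents in state $1$ are indifferent between staying and entering $\{2,3\}$ with this split. Thus $\pi^1=\pi(s_N)$ is reached optimally, and the claim follows.

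We conclude that $V_1^0-V_4^0=\frac12+q_N$ and $V_1^n-V_4^n=\frac{N-n}{N-1}\,q_N$ for $n\ge1$, where
\[
q_N=\frac y{y-b}=\frac{3+\sin u_N}{17/2+3\sin u_N}+o(1),\qquad u_N=\ln s_N.
\]
The numbers $u_N$ satisfy $u_N+\ln(17/2+3\sin u_N)=-\ln N+o(1)$, and the left hand side is an increasing bi-Lipschitz function of $u_N$. Along an arithmetic progression, therefore, $u_N\to-\infty$ with increments tending to $0$. So $\sin u_N$ accumulates at every point of $[-1,1]$, and $q_N$ accumulates at every point of $[\frac8{23},\frac4{11}]$.
\end{proof}

\end{document}
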